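\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\tr}{^{\mathsf{T}}}

\begin{document}

\title{Connectivity-Preserving Swarm Teleoperation Under Unknown Delays, and Its Speed Limit}
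\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator who drives one robot of a swarm can pull it out of range of neighbours whose information is out of date. This paper constructs a distributed law that keeps every link of an Euler-Lagrange swarm under arbitrary delays, including permanent outages. The network may be any strongly connected one, with unequal radii. The actuators are bounded, but must exceed the external forces and be able to brake the initial motion within the slack of the links. The swarm is exponentially input-to-state stable whenever the delays are bounded, although the law knows no bound. The paper then finds the price of such a guarantee. If the robots learn about each other only through delayed channels, no deterministic law that is safe for all bounded delays lets the operator sustain, in every direction, a speed above $v^*$, a minimum ratio of range to delay over the circuits of the network. The proposed law comes arbitrarily close to $v^*$ for robots with constant inertia, and for general robots whenever $v^*$ does not exceed an explicit mechanical bound.
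\end{abstract}

\section{Introduction}

In swarm teleoperation, a person steers a group of robots whose links exist only over limited distances. The controller has to follow the person without breaking these links. Lee et al.~\cite{Lee2013} attached the robots to virtual kinematic points and kept those points connected. Yang, Constantinescu and Shi~\cite{Source} obtained a guarantee for the Euler-Lagrange (EL) robots themselves. Their state-dependent gains preserve a tree under a bounded user force and give exponential input-to-state stability (ISS). They assume instantaneous bidirectional communication, one common radius and unlimited actuators, and they name the last two restrictions as future work.

Other results relax some of these hypotheses. The closest one~\cite{Delay} admits time-varying delays on a tree, for robots that start at rest, with damping chosen from a known delay bound. Several users, joined to a tree network by delayed channels, are treated in~\cite{Multi}. Bounded actuation is studied in~\cite{Bounded}, without an operator or delays. Restrepo et al.\ prove connectivity maintenance and ISS for delay-free integrator-type agents on connected undirected graphs, directed spanning trees and directed cycles~\cite{Restrepo1,Restrepo2,Restrepo3}. Cornejo et al.~\cite{Cornejo} preserve connectivity by refining the output of a motion planner. To the author's knowledge, no earlier result protects the links of a teleoperated EL swarm against delays with no known bound, or determines how much mobility this protection costs.

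This paper does both. First, it extends the guarantees of~\cite{Source,Delay} to strongly connected networks with unequal radii, bounded actuators, bounded forces on all robots and unknown delays, under a braking condition on the initial state (Theorem~\ref{th:safe} and Corollary~\ref{cor:iss}). Second, it bounds the speed of every deterministic distributed law that is safe for all bounded delays by an explicit number $v^*$ (Theorem~\ref{th:limit}). Third, it shows that the proposed law approaches $v^*$ unless a mechanical bound intervenes, which never happens for constant inertia (Theorem~\ref{th:speed} and Corollary~\ref{cor:exact}). The last two results matter because a swarm that ignores its operator can also be connected and ISS.

Several tools are borrowed. The virtual references follow~\cite{Lee2013}, and the sliding variables follow~\cite{Slotine,Source}. The counters form a synchronizer~\cite{Awerbuch} with sliding windows~\cite{Cerf}. That such schemes run at a rate given by a cycle ratio is classical~\cite{Reiter,Even}. The speed limit is proved with consistent cuts~\cite{Chandy} and a chain of indistinguishable executions, as in the coordinated attack problem~\cite{Gray}.

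\section{Problem Formulation}

The swarm consists of $N\ge2$ robots with positions $\bx_i\in\mathbb{R}^n$ and dynamics
\begin{equation}\label{eq:plant}
\bM_i(\bx_i)\ddot\bx_i+\bC_i(\bx_i,\dot\bx_i)\dot\bx_i=\bu_i+\bff_i .
\end{equation}
Here $\bu_i$ is the control, $\bff_1$ is the user command applied to the informed robot~$1$, and $\bff_2,\dots,\bff_N$ are disturbances. The matrices are smooth and have the usual properties:
\begin{enumerate}[label=P.\arabic*]
\item $\bM_i$ is symmetric and $0\prec\lambda_{i1}\mathbf I\preceq\bM_i\preceq\lambda_{i2}\mathbf I$;
\item $\dot\bM_i-2\bC_i$ is skew-symmetric;
\item $\|\bC_i(\bx,\by)\bz\|\le c_i\|\by\|\|\bz\|$ for some $c_i\ge0$.
\end{enumerate}
A robot has \emph{constant inertia} if $\bM_i$ is constant and $c_i=0$. Write $\kappa_i=\sqrt{\lambda_{i2}/\lambda_{i1}}$ and $\bx_{ij}=\bx_i-\bx_j$. Let $\sat_a$ be the Euclidean projection onto the closed ball of radius $a$ about the origin. Like every projection onto a closed convex set, it is monotone, and $\by\mapsto\by-\sat_a(\by)$ is nonexpansive.

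The links to be preserved form a connected undirected graph $\mathcal G=\{\mathcal V,\mathcal E\}$ with neighbourhoods $\mathcal N_i$. Link $(i,j)$ has a radius $r_{ij}=r_{ji}$ and breaks when $\|\bx_{ij}\|$ reaches it. Let $R$ be the sum of the radii of all links, and $r_{\min}$ the smallest radius.

Each link carries a channel in one or both directions. Until a link breaks, the channel $j\to i$ shows robot $i$, at time $t$, the message emitted by $j$ at time $t-\tau_{ij}(t)$. It shows nothing if that time is negative. The delay $\tau_{ij}(t)\ge0$ is an arbitrary function, so loss, reordering and permanent outages are included.

\begin{assumption}\label{as:graph}
The channels form a strongly connected directed graph.
\end{assumption}

\begin{assumption}\label{as:force}
Admissible forces are piecewise continuous with $\|\bff_i\|\le\bar f_i$, where $\bar f_1>0$. The controls must obey $\|\bu_i\|\le\bar u_i$, where $\mu_i=\bar u_i-\bar f_i>0$.
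\end{assumption}

\begin{assumption}\label{as:init}
There are known numbers $d_{ij}=d_{ji}$ and $E_i$ such that $\|\bx_{ij}(0)\|\le d_{ij}$, the initial kinetic energy of robot $i$ is at most $E_i$, and
\[
d_{ij}+E_i/\mu_i+E_j/\mu_j<r_{ij},\qquad (i,j)\in\mathcal E .
\]
\end{assumption}

The quotient $E_i/\mu_i$ is a braking distance. Bounded actuators make some condition of this kind unavoidable~\cite{Bounded}. For robots at rest, or with unlimited actuators, it only asks that linked robots start within range.

\begin{definition}\label{def:law}
A \emph{distributed law} gives each robot a deterministic causal rule that computes its control and outgoing messages from the time, its own state and force, and its incoming messages. The rule must be well posed: given the initial state, the robot's force and incoming messages on $[0,t]$ determine a unique trajectory and unique outgoing messages on $[0,t]$. The law is \emph{delay-safe} if no link breaks for any admissible forces and any bounded delays.
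\end{definition}

Memory, message size and prior knowledge are unrestricted in this definition. However, all run-time information about other robots passes through the channels. Let $\bff$ stack the forces, and let $\bm\phi$ stack the velocities $\dot\bx_i$ and the link vectors $\bx_{ij}$.

\begin{problem}\label{prob}
Find a distributed law that respects the actuator bounds, uses no bound on the delays, and ensures that:
\begin{enumerate}
\item[1.] for arbitrary delays, no link breaks and $\bm\phi$ is bounded;
\item[2.] if $t-\tau_{ij}(t)\to\infty$ on all channels and $\bff\to\mathbf0$, then $\bm\phi\to\mathbf0$;
\item[3.] for bounded delays, the swarm is exponentially ISS:
\[
\|\bm\phi(t)\|\le Ae^{-\rho t}\|\bm\phi(0)\|+A\sup_{0\le t'\le t}\|\bff(t')\|,
\]
where $A,\rho>0$ are independent of the admissible forces and of the initial state in Assumption~\ref{as:init}.
\end{enumerate}
\end{problem}

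The next definition measures the authority left to the operator.

\begin{definition}\label{def:speed}
Fix an initial state and constant delays $\tau_{ij}=h_{ij}>0$, and let $\bff_i=\mathbf0$ for $i\ge2$. A law \emph{attains speed} $v$ if, for every unit vector $\be$, some admissible $\bff_1$ yields
\begin{equation}\label{eq:speed}
\liminf_{t\to\infty}\ \be\tr\bx_i(t)/t\ge v,\qquad i=1,\dots,N .
\end{equation}
\end{definition}

Let $h_{\min}=\min h_{ij}$. Let $H_{ij}$ be the least total delay along a route of channels from $j$ to $i$, with $H_{ii}=0$, and $H_{ij}=\infty$ if there is no route. A \emph{circuit} is a closed walk $\mathcal C=(i_0,\dots,i_\ell=i_0)$ in $\mathcal G$ with $\ell\ge2$ and $i_1,\dots,i_\ell$ distinct. Going back and forth on one link counts as a circuit. Put $r(\mathcal C)=\sum_k r_{i_{k-1}i_k}$, and use the same notation for other link quantities. Define
\begin{equation}\label{eq:vstar}
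v^*=\min_{\mathcal C}\ \frac{r(\mathcal C)}{H(\mathcal C)} .
\end{equation}
On a bidirectional tree, $v^*=\min 2r_{ij}/(h_{ij}+h_{ji})$. With a common radius $r$ and delay $h$, it equals $r/h$ on every bidirectional network, and $r/((N-1)h)$ on a one-way ring.

\section{Main Results}

Robot~$1$ turns the user command into a sequence of waypoints. All robots follow this sequence, and none may get too far ahead of the last reported progress of a neighbour. Since progress only increases, an old report can make a robot wait but cannot make it unsafe. Assumptions~\ref{as:graph}--\ref{as:init} hold unless stated otherwise.

\subsection{Set Invariance for the References}

Fix $\bar v,T,\epsilon,F>0$, $\alpha\in(0,1)$ and an integer $L\ge1$, with
\begin{equation}\label{eq:standing}
\delta:=\bar vT\le\epsilon,\qquad d_{ij}\le r_{ij}-4\epsilon .
\end{equation}
The waypoints are $\bz_0=\bx_1(0),\bz_1,\bz_2,\dots$, and $m(t)$ is the index of the newest one. With $\bo_i(0)=\bx_i(0)-\bz_0$, the $k$-th offset and target of robot $i$ are
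\[
\bo_i(k)=\bo_i(0)-\sat_{k\alpha\delta}(\bo_i(0)),\quad \bq_i(k)=\bz_k+\bo_i(k).
\]
In particular, $\bq_i(0)=\bx_i(0)$ is known without communication. For $j\in\mathcal N_i$, let $\bar w_{ij}=\lfloor(r_{ij}-3\epsilon)/\delta\rfloor$ and define the window
\[
w_{ij}(l)=\begin{cases}
\bar w_{ij}&\text{if }l\alpha\delta\ge\|\bo_i(0)\|+d_{ij},\\
\big\lfloor\frac{r_{ij}-3\epsilon-d_{ij}}{\delta}\big\rfloor&\text{otherwise.}
\end{cases}
\]
It is nondecreasing in $l$, and at least $1$ by~\eqref{eq:standing}.

Robot $i$ has a counter $k_i$ and a \emph{record}. The record holds the waypoints that it knows and, for every robot $j$, the largest value $\hat k_{ij}$ of $k_j$ that it has heard of, with $\hat k_{ii}=k_i$. Initially, all counters and entries are zero, and robot~$1$ knows $\bz_0$. Each robot acts at ticks spaced by $T$, the first at an arbitrary time in $(0,T]$. Its message at time $t$ is its record before any tick at $t$. At a tick it applies the following rules in order, where $\hat\bff$ is a command signal specified later.
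\begin{enumerate}[label=R.\arabic*]
\item Merge the incoming records into its own, taking the union of the waypoints and the maxima of the entries.
\item If $i=1$ and $m<k_1+L$, create
\begin{equation}\label{eq:way}
\bz_{m+1}=\bz_m+(1-\alpha)\delta\sat_1(\hat\bff/F).
\end{equation}
\item If $\bz_{k_i+1}$ is known and $k_i+1\le\hat k_{ij}+w_{ij}(\hat k_{ij})$ for all $j\in\mathcal N_i$, increase $k_i$ by one.
\end{enumerate}
Take the counters right-continuous and zero for $t\le0$. The reference of robot $i$ is
\begin{equation}\label{eq:ref}
\bp_i(t)=\frac1T\int_{t-T}^{t}\bq_i(k_i(t'))\,dt' .
\end{equation}

\begin{proposition}\label{pr:inv}
For arbitrary delays and any $\hat\bff$, all robots and links satisfy
\[
\|\dot\bp_i\|\le\bar v,\quad \|\bp_i-\bp_j\|\le r_{ij}-3\epsilon,\quad 0\le m-k_i\le B,
\]
where $B=L+\lfloor R/\delta\rfloor$.
\end{proposition}

\begin{proof}
Consecutive offsets differ by at most $\alpha\delta$, so consecutive targets differ by at most $\delta$. The interval $(t-T,t]$ contains at most one tick of robot $i$, and
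\begin{equation}\label{eq:pdot}
T\dot\bp_i(t)=\bq_i(k_i(t))-\bq_i(k_i(t-T)).
\end{equation}
This gives the first bound.

We have $\hat k_{ij}\le k_j$, the counters never decrease, and $l+w_{ij}(l)$ increases with $l$. Hence R.3 maintains
\begin{equation}\label{eq:window}
k_i\le k_j+w_{ij}(k_j),\qquad j\in\mathcal N_i .
\end{equation}
Label the ends of a link so that $k_i\ge k_j=l$. Then
\[
\|\bq_i(k_i)-\bq_j(l)\|\le\|\bo_i(l)-\bo_j(l)\|+\delta w_{ij}(l).
\]
If $l\alpha\delta\ge\|\bo_i(0)\|+d_{ij}$, both offsets vanish. Otherwise, nonexpansiveness bounds their difference by $d_{ij}$. In both cases the right side is at most $r_{ij}-3\epsilon$, and the average~\eqref{eq:ref} inherits this bound.

Finally, $k_i\le m\le k_1+L$ by R.2 and R.3. Summing~\eqref{eq:window} along a path gives $k_1-k_i\le\lfloor R/\delta\rfloor$.
\end{proof}

The waiting rule cannot cause a deadlock. Let $\underline k=\min_ik_i$.

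\begin{proposition}\label{pr:live}
If $t-\tau_{ij}(t)\to\infty$ on all channels, then $\underline k(t)\to\infty$. If all delays are at most $h$, then $\underline k(t+\Theta_0)\ge\underline k(t)+1$ for all $t\ge0$, where $\Theta_0=(N+1)(h+T)$.
\end{proposition}

\begin{proof}
Let $l=\underline k(t)$. Since $m\ge k_1\ge l$ and $L\ge1$, the waypoint $\bz_{l+1}$ exists by time $t+T$. Anything in a record crosses a channel in finite time, and within $h+T$ if the delay is at most $h$. By Assumption~\ref{as:graph}, after at most $N-1$ crossings every robot knows $\bz_{l+1}$ and has all its entries at least $l$. All windows are at least $1$, so a robot with $k_i=l$ advances at its next tick. For delays at most $h$, the total time is at most $2T+(N-1)(h+T)\le\Theta_0$.
\end{proof}

The long-run rate of progress is governed by the circuits of the network.

\begin{lemma}\label{le:rate}
Let $\tau_{ij}(t)\le h_{ij}$ with $h_{ij}>0$, and let $L\ge1+R/\delta$. Then, for every $i$,
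\begin{equation}\label{eq:v0}
\liminf_{t\to\infty}\frac{\delta k_i(t)}{t}\ge v_0:=\min\Big\{\bar v,\ \frac{1-4\epsilon/r_{\min}}{1+T/h_{\min}}\,v^*\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Define $\tilde H_{ij}$ as $H_{ij}$, with channel delays $h_{ij}+T$. Whatever robot $j$ knows at time $t$ is known to robot $i\ne j$ after R.1 of a tick no later than $t+\tilde H_{ij}$. Set
\[
\Pi=\max\Big\{T,\ \max_{\mathcal C}\tilde H(\mathcal C)/\bar w(\mathcal C)\Big\}.
\]
Because $\tilde H_{ij}\le(1+T/h_{\min})H_{ij}$ and $\delta\bar w_{ij}\ge r_{ij}-4\epsilon$, we have $\delta/\Pi\ge v_0$.

Give a step from $i$ to $j\in\mathcal N_i$ the weight $\tilde H_{ij}-\Pi\bar w_{ij}$. Closed walks decompose into circuits, so they have nonpositive weight. The largest weight $\beta_i$ of a walk from $i$ to $1$ is therefore finite, and $\beta_1=0$. With $\beta_0=-\Pi(L-1)$,
\begin{equation}\label{eq:beta}
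\beta_i\ge\beta_j+\tilde H_{ij}-\Pi\bar w_{ij},\qquad \beta_i\ge\beta_0+\tilde H_{i1}.
\end{equation}
For the second inequality, take a path from $i$ to $1$. Its $\tilde H$-length is at least $\tilde H_{i1}$ by the triangle inequality, and its $\bar w$-length is at most $R/\delta\le L-1$.

Let $t_0(k)$ be the creation time of $\bz_k$, and $t_i(k)$ the time at which $k_i$ reaches $k$. These are finite by Proposition~\ref{pr:live}. For all large $k$ we have $w_{ij}(k-\bar w_{ij})=\bar w_{ij}$, and R.2 and R.3 give
\begin{align*}
t_0(k)&\le\max\{t_0(k-1),\,t_1(k-L)\}+T,\\
t_i(k)&\le\max\Big\{t_i(k-1)+T,\ t_0(k)+\tilde H_{i1},\\
&\hspace{18mm}\max_{j\in\mathcal N_i}\big[t_j(k-\bar w_{ij})+\tilde H_{ij}\big]\Big\}.
\end{align*}
Choose $A$ so that $t_i(k)\le A+\Pi k+\beta_i$, $i=0,\dots,N$, holds for the finitely many remaining $k$. Induction on $k$ extends this bound to all $k$. For $i=0$ use $\Pi\ge T$ and the value of $\beta_0$, and then for $i\ge1$ use $\Pi\ge T$ and~\eqref{eq:beta}. Thus $\liminf k_i(t)/t\ge1/\Pi$.
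\end{proof}

\subsection{Connectivity Preservation and Stability}

For $\sigma>0$ and $\eta_i>0$, define
\[
\bg_i=\sigma(\bp_i-\bx_i),\qquad \bs_i=\dot\bx_i-\bg_i,\qquad K_i=\kappa_i\bar u_i/\eta_i .
\]
The control and the command signal are
\begin{equation}\label{eq:control}
\bu_i=-\sat_{\bar u_i}(K_i\bs_i),\qquad \hat\bff=K_1\bs_1 .
\end{equation}
No force is measured: robot~$1$ infers the command from its own effort. All forces are bounded, so by P.1 and P.2 the solutions, constructed from tick to tick, exist for all time.

In the new variables,
\begin{align}
\bM_i\dot\bs_i+\bC_i\bs_i&=\bu_i+\bff_i-\bm\Delta_i,\label{eq:s}\\
\bg_i(t)&=\sigma\int_0^te^{-\sigma(t-t')}(\dot\bp_i-\bs_i)\,dt',\label{eq:g}
\end{align}
with the mismatch $\bm\Delta_i=\sigma\bM_i(\dot\bp_i-\bs_i-\bg_i)+\bC_i\bg_i$. By P.1 and P.3,
\begin{equation}\label{eq:mis}
\begin{aligned}
\|\bm\Delta_i\|\le{}&\sigma\lambda_{i2}(\|\dot\bp_i\|+\|\bs_i\|+\|\bg_i\|)\\
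&+c_i(\|\bs_i\|+\|\bg_i\|)\|\bg_i\| .
\end{aligned}
\end{equation}
Hence $\|\bm\Delta_i\|\le\Psi_i(\|\bs_i\|,\|\bg_i\|)$, where
\[
\Psi_i(s,g)=\sigma\lambda_{i2}(\bar v+s+g)+c_i(s+g)g .
\]
For a braking force $a_i\in(0,\mu_i)$, introduce
\begin{align*}
S_i&=\sqrt{2E_i/\lambda_{i1}},& \bar t_i&=\sqrt{2\lambda_{i2}E_i}/a_i,\\
\omega_i&=\sigma(\bar v\bar t_i+E_i/a_i),& b_i&=e^{\sigma\bar t_i}E_i/a_i,\\
V_i&=\bar v+2\eta_i+\sigma E_i/a_i,& \Lambda_i&=2\sigma\lambda_{i2}V_i+c_iV_i^2,
\end{align*}
and the energy $W_i=\frac12\bs_i\tr\bM_i\bs_i$. Since $\bg_i(0)=\mathbf0$, we have $W_i(0)\le E_i$.

\begin{lemma}\label{le:track}
Suppose that
\begin{equation}\label{eq:cond}
\Psi_i(S_i,\omega_i)<\mu_i-a_i,\qquad \Lambda_i<\mu_i .
\end{equation}
For arbitrary delays and admissible forces, $\|\bg_i\|\le V_i-\eta_i$ at all times, and there is $t_i^*\in[0,\bar t_i]$ such that:
\begin{enumerate}
\item[1.] $W_i\le W_i(0)$ on $[0,t_i^*]$ and $\int_0^{t_i^*}\|\bs_i\|\,dt\le E_i/a_i$;
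\item[2.] for $t\ge t_i^*$, we have $\|\bs_i\|\le\eta_i$, $\|\dot\bx_i\|\le V_i$ and $\|\bm\Delta_i\|\le\Lambda_i-c_iV_i\eta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$. Put $W_*=\lambda_1\eta^2/2$ and $\psi(t)=\Psi(\|\bs(t)\|,\|\bg(t)\|)$, which is continuous. If $W\ge W_*$, then $\|\bs\|\ge\eta/\kappa$, so the control is saturated. By~\eqref{eq:s} and P.2,
\begin{equation}\label{eq:Wdot}
\dot W\le-(\mu-\psi)\|\bs\|\qquad\text{when }W\ge W_* .
\end{equation}

If $W(0)\le W_*$, take $t^*=0$. Otherwise let $[0,t^*)$ be the maximal interval on which $W>W_*$ and $\psi<\mu-a$. It is nonempty by~\eqref{eq:cond}. On this interval,
\[
\dot W\le-a\|\bs\|\le-a\sqrt{2W/\lambda_2}.
\]
Integration gives $t^*\le\bar t$, item~1 and $\|\bs\|\le S$. Then~\eqref{eq:g} gives $\|\bg\|\le\omega$. Thus $\psi(t^*)\le\Psi(S,\omega)<\mu-a$, and maximality forces $W(t^*)=W_*$.

Now suppose that $W\le W_*$ on $[t^*,t]$. Then $\|\bs\|\le\eta$ there. By~\eqref{eq:g} and item~1, $\|\bg\|\le\bar v+\eta+\sigma E/a=V-\eta$ on $[0,t]$. Therefore
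\[
\psi(t)\le\Psi(\eta,V-\eta)\le\Lambda-cV\eta<\mu .
\]
By continuity and~\eqref{eq:Wdot}, the inequality $W\le W_*$ persists beyond $t$. It thus holds for all $t\ge t^*$, and the remaining claims follow.
\end{proof}

The invariance of the references now passes to the robots.

\begin{theorem}\label{th:safe}
Under Assumptions~\ref{as:graph}--\ref{as:init}, the following choices are always possible:
\begin{enumerate}
\item[1.] take $\bar v>0$ with $c_i\bar v^2<\mu_i$ for all $i$;
\item[2.] take $a_i\in(0,\mu_i)$ and $\epsilon>0$ such that every link has $d_{ij}+E_i/a_i+E_j/a_j<r_{ij}-4\epsilon$;
\item[3.] with $\eta_i=\min\{\sigma\epsilon,\bar v/(12\kappa_i)\}$, take $\sigma>0$ such that~\eqref{eq:cond} holds for all $i$ and every link has
\begin{equation}\label{eq:brake}
d_{ij}+b_i+b_j\le r_{ij}-4\epsilon;
\end{equation}
\item[4.] take $F>8\kappa_1^2\Lambda_1$;
\item[5.] take any $T\in(0,\epsilon/\bar v]$, $\alpha\in(0,1)$ and integer $L\ge1$.
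\end{enumerate}
For arbitrary delays and admissible forces, the law given by R.1--R.3 and~\eqref{eq:control} then ensures, for all robots, all links and all $t\ge0$,
\[
\|\bu_i\|\le\bar u_i,\quad \|\dot\bx_i\|\le S_i+V_i,\quad \|\bx_{ij}\|\le r_{ij}-\epsilon .
\]
\end{theorem}

\begin{proof}
Step~2 is possible by Assumption~\ref{as:init}. As $\sigma\to0$, we have $\Psi_i(S_i,\omega_i)\to0$, $\Lambda_i\to c_i\bar v^2$ and $b_i\to E_i/a_i$. So every small $\sigma$ satisfies step~3. Steps~2 and~5 imply~\eqref{eq:standing}.

The first two bounds follow from~\eqref{eq:control} and Lemma~\ref{le:track}. For the third, write
\[
\dot\bx_{ij}=-\sigma\bx_{ij}+\sigma(\bp_i-\bp_j)+\bs_i-\bs_j .
\]
Splitting the integral at $t_i^*$ and using $\eta_i\le\sigma\epsilon$ gives
\[
\int_0^te^{-\sigma(t-t')}\|\bs_i\|\,dt'\le e^{-\sigma t}b_i+(1-e^{-\sigma t})\epsilon .
\]
Variation of constants and Proposition~\ref{pr:inv} then yield
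\[
\|\bx_{ij}(t)\|\le e^{-\sigma t}(d_{ij}+b_i+b_j)+(1-e^{-\sigma t})(r_{ij}-\epsilon),
\]
which is at most $r_{ij}-\epsilon$ by~\eqref{eq:brake}.
\end{proof}

Each design inequality concerns one robot or one link. None involves $N$, a Laplacian eigenvalue or a delay. The remaining objectives of Problem~\ref{prob} follow from a small-gain argument.

\begin{corollary}\label{cor:iss}
The law of Theorem~\ref{th:safe} solves Problem~\ref{prob}. If all delays are at most $h$, the ISS estimate holds with every $\rho\in(0,\sigma/2]$ such that
\begin{equation}\label{eq:gain}
\chi:=8\kappa_1^2\Lambda_1e^{\rho\Theta}/F<1,\qquad \Theta=B\Theta_0+T .
\end{equation}
\end{corollary}

\begin{proof}
Such $\rho$ exist by step~4. For a signal $\by$, let
\[
|\by|_t=\sup_{0\le t'\le t}e^{-\rho(t-t')}\|\by(t')\| .
\]
Let $J$ denote any constant multiple of $e^{-\rho t}\|\bm\phi(0)\|+|\bff|_t$. Since $e^{\rho t}|\by|_t$ is nondecreasing, a pointwise bound on a signal by such terms also bounds its weighted norm.

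\emph{From references to robots.} Put $\gamma_i=\bar u_i/\eta_i\le K_i$. Since $\bar u_i>\Lambda_i$ and $\eta_i\le V_i/(12\kappa_i)$,
\begin{equation}\label{eq:gamma}
\gamma_i\ge12\kappa_i\Lambda_i/V_i\ge24\sigma\lambda_{i2}.
\end{equation}
For $t\ge t_i^*$, the bound $\|\bs_i\|\le\eta_i$ gives $\bs_i\tr\bu_i\le-\gamma_i\|\bs_i\|^2$. By Young's inequality,
\[
\dot W_i\le-\frac{\gamma_i}{\lambda_{i2}}W_i+\frac{\|\bff_i-\bm\Delta_i\|^2}{2\gamma_i}.
\]
By~\eqref{eq:gamma}, $\gamma_i/\lambda_{i2}-2\rho\ge\gamma_i/(4\lambda_{i2})$. Integration, with item~1 of Lemma~\ref{le:track}, gives for all $t\ge0$
\[
W_i(t)\le e^{-2\rho(t-\bar t_i)}W_i(0)+\frac{2\lambda_{i2}}{\gamma_i^2}|\bff_i-\bm\Delta_i|_t^2 .
\]
Hence $|\bs_i|_t\le J+(2\kappa_i/\gamma_i)|\bm\Delta_i|_t$. From~\eqref{eq:g} and $\rho\le\sigma/2$,
\begin{equation}\label{eq:gnorm}
|\bg_i|_t\le2|\dot\bp_i|_t+2|\bs_i|_t .
\end{equation}
Inserting this and $\|\bg_i\|\le V_i$ in~\eqref{eq:mis} gives
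\[
|\bm\Delta_i|_t\le(\Lambda_i/V_i)\big(2|\dot\bp_i|_t+3|\bs_i|_t\big).
\]
The resulting coefficient of $|\bs_i|_t$ is $6\kappa_i\Lambda_i/(\gamma_iV_i)\le1/2$. Absorbing that term and using $K_i=\kappa_i\gamma_i$ and $V_i\ge\bar v$ leads to
\begin{equation}\label{eq:loop1}
K_i|\bs_i|_t\le J+8\kappa_i^2\Lambda_i|\dot\bp_i|_t/\bar v .
\end{equation}

\emph{From robots to references.} By Propositions~\ref{pr:inv} and~\ref{pr:live}, every counter reaches $k$ within time $B\Theta_0$ of the creation of $\bz_k$. So a waypoint with $\underline k(t-T)<k\le m(t)$ was created during $[t-\Theta,t]$. For such $k$, \eqref{eq:way} gives
\begin{equation}\label{eq:inc}
\|\bz_k-\bz_{k-1}\|\le\delta Z,\qquad Z=e^{\rho\Theta}K_1|\bs_1|_t/F .
\end{equation}
The offsets $\bo_i(k_i(t))$ have norm at most $\min\{R,\sqrt N\|\bm\phi(0)\|\}$ and vanish for $t\ge\lceil R/(\alpha\delta)\rceil\Theta_0$. They therefore contribute terms of type $J$. Using~\eqref{eq:ref}, \eqref{eq:pdot} and $|k_i-k_j|\le B$, we obtain
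\begin{equation}\label{eq:loop2}
|\dot\bp_i|_t\le J+\bar vZ,\qquad |\bp_i-\bp_j|_t\le J+B\delta Z .
\end{equation}

\emph{Closing the loop.} For $i=1$, \eqref{eq:loop1} and~\eqref{eq:loop2} give $Z\le J+\chi Z$. As $Z$ is finite and $\chi<1$, it follows that $Z\le J$. By~\eqref{eq:loop2}, \eqref{eq:loop1} and~\eqref{eq:gnorm}, the signals $\dot\bp_i$, $\bp_i-\bp_j$, $\bs_i$ and $\bg_i$ are all bounded by $J$. The ISS estimate follows from
\[
\dot\bx_i=\bs_i+\bg_i,\qquad \bx_{ij}=\bp_i-\bp_j-(\bg_i-\bg_j)/\sigma .
\]

\emph{Unbounded delays.} Let $t-\tau_{ij}(t)\to\infty$ and $\bff\to\mathbf0$. Replace each $|\by|_t$ by the finite number $\limsup_{t\to\infty}\|\by(t)\|$, and set $J=0$ and $\rho=0$. The same differential inequalities give~\eqref{eq:gnorm} and~\eqref{eq:loop1}. Since $\underline k\to\infty$, the offsets eventually vanish. Since creation times tend to infinity, \eqref{eq:inc} holds for the upper limit over $k$, and~\eqref{eq:loop2} follows. Step~4 then forces $Z=0$, and so $\bm\phi\to\mathbf0$.
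\end{proof}

\begin{remark}
In the setting of~\cite{Source}, the bounds $\bar u_i$ can be chosen freely. Fix any $\sigma$, $\bar v$ and initial velocities, choose $\epsilon$ with $d_{ij}<r_{ij}-4\epsilon$, and put $a_i=\mu_i/2$. Then $\bar t_i,\omega_i,b_i\to0$ as $\mu_i\to\infty$, so steps~1--3 hold for large $\bar u_i$. A large $F$ gives the rate $\rho=\sigma/2$. Thus link preservation and ISS at any prescribed rate, the conclusions of~\cite[Theorem~1 and Corollary~1]{Source}, are recovered as a special case, with a different controller.
\end{remark}

\subsection{The Speed Limit}

The next theorem shows that the operator can use almost all of the progress guaranteed by Lemma~\ref{le:rate}.

\begin{theorem}\label{th:speed}
In Theorem~\ref{th:safe}, let also $L\ge1+R/\delta$ and $F+\kappa_1\Lambda_1\le\bar f_1$. Let $\tau_{ij}(t)\le h_{ij}$ with $h_{ij}>0$, and let $v_0$ be as in~\eqref{eq:v0}. For every unit vector $\be$, some admissible $\bff_1$ yields~\eqref{eq:speed} with $v=(1-\alpha)v_0$. The constant force $\bff_1=\bar f_1\be$ yields it with $v=0.99(1-\alpha)v_0$.
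\end{theorem}

\begin{proof}
For a constant vector $\bff_0$ with $\|\bff_0\|\le\bar f_1$, put
\[
\bm\xi=\bs_1-\bff_0/K_1,\qquad \bm\Gamma=\bm\Delta_1+\bC_1\bff_0/K_1 .
\]
Since $\|\bff_0\|/K_1\le\eta_1$, Lemma~\ref{le:track} gives $\|\bm\Gamma\|\le\Lambda_1$ for $t\ge\bar t_1$. By~\eqref{eq:s},
\[
\bM_1\dot{\bm\xi}+\bC_1\bm\xi=(\bu_1+\bff_0)+(\bff_1-\bff_0-\bm\Gamma).
\]
Here $\bu_1=-\sat_{\bar u_1}(\bff_0+K_1\bm\xi)$. The projection is monotone, and it is the identity within distance $\mu_1$ of $\bff_0$. Hence
\[
\bm\xi\tr(\bu_1+\bff_0)\le-\|\bm\xi\|\min\{K_1\|\bm\xi\|,\mu_1\}.
\]
Suppose that $\|\bff_1-\bff_0-\bm\Gamma\|\le D<\mu_1$ for $t\ge\bar t_1$. Let $Y=\frac12\bm\xi\tr\bM_1\bm\xi$ and $D'\in(D,\mu_1)$. Whenever $t\ge\bar t_1$ and $Y\ge\frac12\lambda_{12}(D'/K_1)^2$, we have $K_1\|\bm\xi\|\ge D'$, and so $\dot Y\le-(D'-D)D'/K_1$. Thus $Y$ eventually stays at or below that level. Letting $D'\downarrow D$ gives
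\begin{equation}\label{eq:est}
\limsup_{t\to\infty}\|\hat\bff(t)-\bff_0\|\le\kappa_1D .
\end{equation}

First take $\bff_0=F\be$, and let $\bff_1$ be the signal generated by the feedback $\bff_1=\bff_0+\sat_{\Lambda_1}(\bm\Gamma)$. It is well defined because $\bm\Gamma$ depends only on $\bx_1,\dot\bx_1,\bp_1,\dot\bp_1$, and admissible because $F+\Lambda_1\le\bar f_1$. Now~\eqref{eq:est} holds with $D=0$, so $\bz_k-\bz_{k-1}\to(1-\alpha)\delta\be$.

Next take $\bff_1=\bff_0=\bar f_1\be$, so that $D=\Lambda_1$ is allowed. Every limit point of $\hat\bff$ has norm at least $F$. It makes an acute angle with $\be$ whose sine is at most $\kappa_1\Lambda_1/\bar f_1<1/9$, by step~4. Since $\sqrt{80}/9>0.99$,
\[
\liminf_{k\to\infty}\ \be\tr(\bz_k-\bz_{k-1})\ge0.99(1-\alpha)\delta .
\]

In both cases $\bx_i(t)-\bz_{k_i(t)}$ is bounded, because $\bg_i$ and the offsets are. Lemma~\ref{le:rate} completes the proof.
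\end{proof}

One might hope to exceed $v^*$ by predicting the neighbours' motion, or by agreeing on trajectories in advance. The following theorem excludes this for every law in Definition~\ref{def:law}, even one with unlimited actuators and prior knowledge of all models, all initial states and the nominal delays.

\begin{theorem}\label{th:limit}
In the setting of Definition~\ref{def:speed}, consider any delay-safe distributed law. Assumption~\ref{as:graph} is not required. There is a curve $\by^0$, independent of $\bff_1$, such that
\begin{equation}\label{eq:cone}
\|\bx_i(t)-\by^0(t)\|\le v^*t+3R
\end{equation}
for all $i$, all $t\ge0$ and all admissible $\bff_1$. Consequently, the law attains no speed above $v^*$. If the channels are not strongly connected, it attains no positive speed.
\end{theorem}

\begin{proof}
Fix $\bff_1$, and call the execution with delays $h_{ij}$ nominal. For $\theta\ge0$, feed robot $i$ its nominal force and incoming messages on $[0,\theta]$. After $\theta$, set its force to zero and freeze its incoming messages. Let $\by_i(t;\theta)$ be the resulting trajectory. For $-\infty\le\theta<0$, let $\by_i(t;\theta)=\by_i^0(t)$ be its trajectory with no force and no messages. Then $\by_i^0$ is independent of $\bff_1$, and causality gives $\by_i(t;t)=\bx_i(t)$.

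Call $(\theta_1,\dots,\theta_N)$ \emph{consistent} if $\theta_a-h_{ab}\le\theta_b$ on every channel $b\to a$. We claim that the trajectories $\by_a(\cdot\,;\theta_a)$ then form an execution of the whole swarm, with the truncated forces and the delays
\[
\tau_{ab}(t)=h_{ab}+\max\big\{0,\ t-\max\{\theta_a,0\}\big\}.
\]
If $\theta_a<0$, these delays show robot $a$ nothing, as required. If $\theta_a\ge0$, they show it what $b$ emitted at time $\min\{t,\theta_a\}-h_{ab}\le\theta_b$. Up to time $\theta_b$, robot $b$ emits its nominal messages. Robot $a$ therefore receives exactly the input that defines $\by_a(\cdot\,;\theta_a)$. All delays are at least $h_{\min}>0$, so the execution is unique, and the claim follows.

Holding these delays constant after any given time makes them bounded without changing the past. Delay-safety thus gives
\[
\|\by_i(t;\theta_i)-\by_j(t;\theta_j)\|<r_{ij}
\]
for all links, all $t$ and all consistent vectors.

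For any $i$ and $\theta$, the vector $\theta_a=\theta-H_{ia}$ is consistent, because $H_{ib}\le H_{ia}+h_{ab}$. Hence
\begin{equation}\label{eq:step}
\|\by_i(t;\theta)-\by_j(t;\theta-H_{ij})\|<r_{ij},\qquad j\in\mathcal N_i .
\end{equation}
Let $\mathcal C$ be a minimizing circuit in~\eqref{eq:vstar}, starting at $i_0$. Summing~\eqref{eq:step} around it gives
\[
\|\by_{i_0}(t;\theta)-\by_{i_0}(t;\theta-H(\mathcal C))\|<r(\mathcal C).
\]
Start from $\theta=t$ and apply this $\lfloor t/H(\mathcal C)\rfloor+1$ times. The second argument becomes negative, so
\[
\|\bx_{i_0}(t)-\by^0_{i_0}(t)\|\le v^*t+r(\mathcal C).
\]
This includes the case $H(\mathcal C)=\infty$. Since $r(\mathcal C)\le2R$ and $\|\bx_i-\bx_{i_0}\|\le R$, inequality~\eqref{eq:cone} holds with $\by^0=\by^0_{i_0}$.

Suppose that speed $v$ is attained, and let $\bx_1^\pm$ be the trajectories for the directions $\pm\be$. Then
\[
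2v\le\liminf_{t\to\infty}\ \be\tr\big(\bx_1^+(t)-\bx_1^-(t)\big)/t\le2v^* .
\]
Finally, $\mathcal G$ is connected. If the channels are not strongly connected, some linked pair therefore has $H_{ij}=\infty$, and $v^*=0$.
\end{proof}

The two bounds meet whenever communication is the bottleneck. With division by zero read as $\infty$, define the mechanical bound
\[
v_{\rm m}=\min\Big\{\min_i\sqrt{\mu_i/c_i},\ \frac{1}{3\kappa_1}\sqrt{\bar f_1/c_1}\Big\}.
\]

\begin{corollary}\label{cor:exact}
Under Assumptions~\ref{as:graph}--\ref{as:init}, let $v_{\rm opt}$ be the supremum of the speeds attained by laws that solve Problem~\ref{prob}. Then
\[
\min\{v^*,v_{\rm m}\}\le v_{\rm opt}\le v^* .
\]
In particular, $v_{\rm opt}=v^*$ if $v^*\le v_{\rm m}$. For robots with constant inertia this always holds, however small the margins $\mu_i>0$ are.
\end{corollary}

\begin{proof}
Theorem~\ref{th:limit} gives the upper bound. For the lower bound, take any positive $\bar v<v_{\rm m}$ and any small $\epsilon$. For small $\sigma$, step~3 holds and $9\kappa_1^2\Lambda_1<\bar f_1$. Then $F=\bar f_1-\kappa_1\Lambda_1$ satisfies step~4. Take $T$ and $\alpha$ small, and $L\ge1+R/\delta$. By Corollary~\ref{cor:iss} and Theorem~\ref{th:speed}, this law solves Problem~\ref{prob} and attains $(1-\alpha)v_0$. That speed tends to $\min\{\bar v,v^*\}$ as $\epsilon,T,\alpha\to0$. Now let $\bar v\uparrow v_{\rm m}$.
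\end{proof}

\begin{remark}
If robot~$1$ can read the command, it may use $\hat\bff=\bff_1$ and $F=\bar f_1$ in place of step~4. The proof of Theorem~\ref{th:safe} is unchanged. In Corollary~\ref{cor:iss}, $Z=e^{\rho\Theta}|\bff_1|_t/F$ is already of type $J$, so~\eqref{eq:gain} is not needed. The force $\bar f_1\be$ makes every waypoint step equal to $(1-\alpha)\delta\be$. Hence the second term of $v_{\rm m}$ can be dropped. With unlimited actuators as well, $v_{\rm opt}=v^*$ for all robots satisfying P.1--P.3.
\end{remark}

The proposed law contains no $h_{ij}$. One fixed design is therefore nearly optimal for all delay profiles with $h_{\min}\gg T$ and $v^*\le\bar v$, and it slows down by itself when the channels deteriorate. The design also has costs. The robots need common coordinates and clocks of equal rate, and they may lag behind the command by up to $B$ waypoints. Their messages are richer than the positions exchanged in~\cite{Source}, although by Proposition~\ref{pr:inv} a record needs only $N$ counters, $\bz_0$ and the $B$ newest known waypoints. Passivity of the operator's port is not claimed.

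\section{Conclusions}

A teleoperated EL swarm on a strongly connected network can keep all its links under arbitrary delays, provided that its actuators exceed the external forces and can brake the initial motion. The same law gives exponential ISS for every bounded delay. For deterministic laws that learn about other robots only through the channels, safety under unknown delays limits the operator's speed to the circuit ratio $v^*$. This limit is exact for constant inertia and, more generally, whenever $v^*\le v_{\rm m}$. It remains open to find the optimal speed when $v^*>v_{\rm m}$, and to decide whether $v^*$ can be approached with a passive operator port.

\end{document}
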